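# A Simple Proof for Robustness in Matroid Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a matroid with non-negative weights, and a non-negative cost per unit for raising each weight, the *robustness function* tells how far each budget can push up the weight of a lightest base. Frederickson and Solis-Oba proved that for $m$ elements and rank $n$ this function, when finite, is concave and piecewise linear with at most $mn$ breakpoints. They computed it in $O(m^5n^2+m^4n^4\tau)$ time, where $\tau$ is the time for an independence test. We give a short proof of their theorem, with the bound $O(m^5n^2+m^3n^3\tau)$. It rests on an explicit formula that treats each weight level separately, and it assumes only textbook facts about matroids and a minimum cut algorithm.

## 1 Introduction

When the data of an optimization problem may change in many places at once, it is natural to ask how much the optimum can deteriorate. For minimum weight bases of a matroid $M$, suppose that each unit added to the weight of an element $e$ costs $c(e)$. The *robustness function* $F_M$ maps a budget $b\ge 0$ to the largest increase in the minimum base weight that $b$ can buy. Frederickson and Solis-Oba [9] showed that $F_M$ is non-decreasing, concave and piecewise linear, and that its at most $mn$ breakpoints can be found in $O(m^5n^2+m^4n^4\tau)$ time.

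Their proof follows a greedy algorithm, *uplift*, for whose optimality they appeal to an extension of their work on spanning trees [8]. Each greedy step is reduced to minors whose elements have equal weights. Newton's method reduces it further to membership problems in matroid polyhedra [2], and these are solved by an algorithm of Narayanan [15]. Jüttner [11] later treated a wider class of budgeted problems by duality and parametric search, one budget at a time.

We prove the theorem of [9] from two observations. The first is that, once the budget is replaced by a price, the objective is an integral over weight levels, and all levels can be optimized at once. This gives a formula for $F_M$ that displays both its shape and the bound on its breakpoints. There is no sequence of greedy steps to analyze, and nothing is contracted.

The second is that the problem at one level is a minimum cut problem as soon as a suitable base is known, and a simple iteration meets such a base within $mn+1$ rounds. So we need no algorithm for matroid polyhedra or for submodular minimization. The total time is $O(m^5n^2+m^3n^3\tau)$.

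The ingredients have precedents. Level formulas and Lagrangian relaxation are used for spanning tree interdiction by Zenklusen [18] and by Linhares and Swamy [13]. There an edge is paid for once and deleted from all levels, so the levels do not separate. Optimizing over nested level sets is familiar from image segmentation [10], and our Lemma 3.2 is an instance of the monotonicity argument of Topkis [17]. We trace convex functions by the method of Eisner and Severance [7].

The idea that integrality of the rank turns an approximate solution into an exact one is Narayanan's [15]. Arndt, Moseley and Pruhs [1, Lemma 3] use integrality, as we do, to pass to the exchange graph of a single base. Our cut network is Picard's closure construction [16]. Our iteration is projected subgradient descent on the Lovász extension [14], with the linear term accounted for separately as in [6].

Section 2 fixes notation, and Section 3 contains the whole proof. Section 4 is a supplement that derives the optimality of *uplift*, for positive costs, from the same lemmas. We do not treat the faster algorithms that [9] gives for special classes of matroids.

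## 2 Matroid Terminology

Let $M$ be a matroid on a set $E$ of $m$ elements, with rank function $r$ and rank $n=r(E)\ge1$. (In rank zero, $F_M=0$.) The weights $w$ and the costs $c$ are non-negative vectors on $E$. We write $\chi_S$ for the incidence vector of $S$, and $x(S)=x\cdot\chi_S$. Arithmetic operations and comparisons take unit time. Testing a set of at most $n$ elements for independence takes time $\tau$.

A *base of* $D\subseteq E$ is a maximal independent subset $B$ of $D$. We say that $B$ *fits* a set $U\subseteq D$ if $|B\cap U|=r(U)$. (Flats with this property are called saturated in [5].) We use three standard facts.

* The function $r$ is non-decreasing and submodular: $r(A\cup A')+r(A\cap A')\le r(A)+r(A')$.
* Scan $D$ in some order, keeping each element that preserves independence. The resulting *greedy base* fits every initial segment of the order.
* A base $B$ of $D$ fits $U$ if and only if, for each $e\in U-B$, the unique circuit of $B+e$ lies in $U$. This circuit consists of $e$ and those $f\in B$ for which $B-f+e$ is independent.

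The only other result we use is that a minimum source-sink cut in a network with $v$ vertices can be found in $O(v^3)$ time [12].

## 3 The General Algorithm

A *raise* is a vector $u\ge w$. Let $\mu(u)$ be the minimum of $u(B)$ over the bases $B$ of $M$. For a price $\lambda\ge0$, put

$$\mathit{gain}(u)=\mu(u)-\mu(w),\qquad \mathit{cost}(u)=c\cdot(u-w),\qquad \mathit{profit}_\lambda(u)=\lambda\,\mathit{gain}(u)-\mathit{cost}(u).$$

Then $F_M(b)$ is the supremum of $\mathit{gain}(u)$ over raises of cost at most $b$. A raise is *$\lambda$-optimal* if it maximizes $\mathit{profit}_\lambda$ over all raises.

Let $h_\lambda(U)=\lambda r(U)-c(U)$. A *$\lambda$-best subset* of $D$ is one that minimizes $h_\lambda$ among the subsets of $D$. Let $w_1<\dots<w_p$ be the distinct weights, let $E_i=\{e\mid w(e)\le w_i\}$, and define

$$g_i(\lambda)=\max_{U\subseteq E_i}\{h_\lambda(E_i)-h_\lambda(U)\}=\max_{U\subseteq E_i}\{\lambda\,(r(E_i)-r(U))-c(E_i-U)\},\tag{1}$$

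$$G(\lambda)=\sum_{i<p}(w_{i+1}-w_i)\,g_i(\lambda).$$

Each $g_i$ is a maximum of lines with slopes in $\{0,\dots,n\}$, so it is convex and has at most $n$ breakpoints. Also $g_i(0)=0$. Since $E_p=E$, we have $g_p(\lambda)=0$ exactly when $\lambda$ is at most the *strength* (cf. [3])

$$\sigma=\min\Big\{\frac{c(E-U)}{n-r(U)}\ \Big|\ U\subseteq E,\ r(U)<n\Big\}.$$

Fix a minimizing $U$ and let $S^*=E-U$. Every base has at least $n-r(U)$ elements in $S^*$. Adding $\delta\chi_{S^*}$ to a raise therefore gains at least $\delta(n-r(U))$ and costs $\sigma\delta(n-r(U))$. In particular, $F_M$ is identically infinite if $\sigma=0$.

**Algorithm** *levels*$(M,w,c)$

> Compute $g_1,\dots,g_p$ on the interval $[0,c(E)+1]$.
> $\sigma\leftarrow$ the largest zero of $g_p$
> **if** $\sigma=0$ **then return** the constant $\infty$
> Let $\lambda_1<\dots<\lambda_k=\sigma$ be the points of $(0,\sigma]$ where some $g_i$ has a breakpoint.
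> **return** the function $b\mapsto\min_j\,(b+G(\lambda_j))/\lambda_j$

For example, take the instance in [9]: the uniform matroid of rank 2 with weights $1,1,1,2,4$ and costs $1,4,1,1,8$. Here

$$g_1=\max\{0,\lambda-2,2\lambda-6\},\quad g_2=\max\{0,\lambda-3,2\lambda-7\},\quad g_3=\max\{0,\lambda-7,2\lambda-15\}.$$

So $G=g_1+2g_2$, and the $\lambda_j$ are $2,3,4,7$. The algorithm returns $\min\{b/2,\,(b+1)/3,\,(b+4)/4,\,(b+22)/7\}$, which has the value $7$ at $b=27$.

To prove correctness we look at the *level sets* $W_t=\{e\mid w(e)\le t\}$ and $U_t=\{e\mid u(e)\le t\}$. For a raise $u$ we have $U_t\subseteq W_t$.

**Lemma 3.1.** *For every raise $u$,*

$$\mu(u)=\int_0^\infty(n-r(U_t))\,dt\qquad\text{and}\qquad \mathit{profit}_\lambda(u)=\int_0^\infty\big(h_\lambda(W_t)-h_\lambda(U_t)\big)\,dt .$$

*Proof.* A base $B$ has weight $\int_0^\infty(n-|B\cap U_t|)\,dt$. We always have $|B\cap U_t|\le r(U_t)$, and a greedy base for a non-decreasing order of $u$ gives equality for all $t$. This proves the first formula.

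The element $e$ lies in $W_t-U_t$ for an interval of length $u(e)-w(e)$, so $\mathit{cost}(u)=\int_0^\infty (c(W_t)-c(U_t))\,dt$. The second formula follows. □

Thus a raise can do no better than to make every $U_t$ a $\lambda$-best subset of $W_t$. The only obstacle is that level sets must be nested, and the next lemma removes it.

**Lemma 3.2.** *Let $D\subseteq D'$ and $0\le\lambda'\le\lambda$. If $A$ is a $\lambda$-best subset of $D$ and $A'$ is a $\lambda'$-best subset of $D'$, then $A\cap A'$ is a $\lambda$-best subset of $D$.*

*Proof.* From $h_{\lambda'}(A')\le h_{\lambda'}(A\cup A')$ and submodularity,

$$c(A-A')\le\lambda'\big(r(A\cup A')-r(A')\big)\le\lambda\big(r(A)-r(A\cap A')\big).$$

This says that $h_\lambda(A\cap A')\le h_\lambda(A)$. □

**Lemma 3.3.** *Let $0\le\lambda\le\sigma$, and let $A_i$ be a $\lambda$-best subset of $E_i$ for each $i<p$. Then the raise*

$$u(e)=\max\big(\{w(e)\}\cup\{w_{i+1}\mid i<p,\ e\notin A_i\}\big)$$

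*is $\lambda$-optimal, with profit $G(\lambda)$. A raise is $\lambda$-optimal if and only if each of its level sets $U_t$ is a $\lambda$-best subset of $W_t$.*

*Proof.* For $w_i\le t<w_{i+1}$ we have $W_t=E_i$ and $U_t=A_i\cap\dots\cap A_{p-1}$, which is $\lambda$-best in $E_i$ by Lemma 3.2. For $t<w_1$ both sets are empty. For $t\ge w_p$ both equal $E$, which is $\lambda$-best in $E$ because $g_p(\lambda)=0$.

So $u$ maximizes the profit integrand of Lemma 3.1 at every $t$, and the integral is $G(\lambda)$. The integrands are right-continuous step functions, so another raise has this profit exactly when it too attains the maximum at every $t$. □

**Theorem 3.1.** *If $\sigma>0$, then for every $b\ge0$,*

$$F_M(b)=\min_{1\le j\le k}\frac{b+G(\lambda_j)}{\lambda_j},$$

*where $k\le pn\le mn$. Hence $F_M$ is increasing, concave and piecewise linear, with fewer than $mn$ breakpoints in $(0,\infty)$.*

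*Proof.* The bound on $k$ holds because each $g_i$ has at most $n$ breakpoints. By Lemma 3.3, a raise of cost at most $b$ has gain at most $(b+G(\lambda_j))/\lambda_j$ for every $j$. A $\lambda_j$-optimal raise of cost exactly $b$ attains this bound, so it suffices to find one for some $j$.

Put $\lambda_0=0$. On $[\lambda_{j-1},\lambda_j]$ each $g_i$ is linear, so a single subset of $E_i$ is $\lambda$-best throughout this interval. Lemma 3.3 turns these subsets into a raise $u_j$ that is both $\lambda_{j-1}$-optimal and $\lambda_j$-optimal.

Follow the polygonal path through $u_1,\dots,u_k$, and then the ray $u_k+\delta\chi_{S^*}$, $\delta\ge0$. Profit is concave in $u$, because $\mu$ is a minimum of linear functions. Hence the whole segment from $u_j$ to $u_{j+1}$ is $\lambda_j$-optimal. Moving along the ray does not decrease $\mathit{profit}_\sigma$, so the ray is $\lambda_k$-optimal.

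The path starts at cost $0$, since $u_1$ is $0$-optimal, and its cost is unbounded, since $c(S^*)>0$. By continuity, some point on it has cost $b$. □

### 3.1 Finding a Best Subset

To compute the $g_i$ we must find a $\lambda$-best subset of a set $D$, for a given $\lambda>0$. With $x=c/\lambda$, this means minimizing $h(U)=r(U)-x(U)$ over $U\subseteq D$. In the next two lemmas all vectors are indexed by $D$.

**Lemma 3.4.** *Given a base $B$ of $D$, we can minimize $h$ over the sets that $B$ fits in $O(m^3+mn\tau)$ time.*

*Proof.* Form a network on $D$ together with a source and a sink. Join the source to each $e\in D$ by an arc of capacity $x(e)$, and join each $f\in B$ to the sink by an arc of capacity $1$. Add an arc of infinite capacity from $e\in D-B$ to $f\in B$ whenever $B-f+e$ is independent.

Consider the cut that has $U\subseteq D$ on the source side. It is finite exactly when $B$ fits $U$, and then its capacity is $x(D-U)+|B\cap U|=x(D)+h(U)$. So a minimum cut gives the required set. □

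It remains to produce a base that fits a minimizer of $h$.

**Algorithm** *best*$(D,x)$

> $y(e)\leftarrow n$ for all $e\in D$
> **repeat** $mn+1$ **times**
> &emsp; Let $B$ be the greedy base of $D$ for a non-increasing order of $y$.
> &emsp; Record a set that minimizes $h$ among those that $B$ fits.
> &emsp; $y\leftarrow y+x-\chi_B$, with each coordinate then clipped to $[0,n]$
> **return** a recorded set with the smallest value of $h$

**Lemma 3.5.** *Algorithm best returns a minimizer of $h$ in $O(m^4n+m^2n^2\tau)$ time.*

*Proof.* The time bound follows from Lemma 3.4. Let $A$ minimize $h$. It is enough to show that $B$ fits $A$ in some round. Put $q=n\chi_A$ and

$$\Phi(y)=\tfrac12\|y-q\|^2+x\cdot(n\chi_D-y).$$

This potential is non-negative on $[0,n]^D$, and it starts at no more than $mn^2/2$. We show that it falls by at least $n/2$ whenever $B$ does not fit $A$, so that there cannot be $mn+1$ such rounds in succession.

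The greedy base $B$ fits every set $Y_t=\{e\mid y(e)\ge t\}$, so

$$(\chi_B-x)\cdot y=\int_0^n\big(|B\cap Y_t|-x(Y_t)\big)\,dt=\int_0^n h(Y_t)\,dt\ge n\,h(A).$$

If $B$ does not fit $A$, then $|B\cap A|\le r(A)-1$, and so $(\chi_B-x)\cdot q\le n\,h(A)-n$. Subtracting gives

$$(x-\chi_B)\cdot(y-q)\le-n.\tag{2}$$

Let $y'=y+d$ be the updated vector. Then

$$d\cdot(y'-q)\le(x-\chi_B)\cdot(y'-q).\tag{3}$$

Indeed, clipping lowers a coordinate only where $y'(e)=n\ge q(e)$, and raises one only where $y'(e)=0\le q(e)$. Using (3) and then (2),

$$\begin{aligned}\Phi(y')-\Phi(y)&=d\cdot(y'-q)-\tfrac12\|d\|^2-x\cdot d\\&\le(x-\chi_B)\cdot(y-q)-\chi_B\cdot d-\tfrac12\|d\|^2\\&\le-n+\tfrac12|B|-\tfrac12\|d+\chi_B\|^2\ \le\ -n/2.\qquad\square\end{aligned}$$

**Theorem 3.2.** *For non-negative weights and costs, algorithm levels computes $F_M$, with all its breakpoints, in $O(m^5n^2+m^3n^3\tau)$ time. If $F_M$ is finite, an optimal raise for any given budget is found within the same time.*

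*Proof.* Let $\Lambda=c(E)+1$, which exceeds $\sigma$. To compute $g_i$ on $[0,\Lambda]$, keep a collection of lines from (1), each stored with its set $U$. Start with the zero line, given by $U=E_i$. Let $\ell\le g_i$ be the maximum of the lines kept.

As long as $\Lambda$ or some breakpoint of $\ell$ in $(0,\Lambda)$ is untested, test it: find a $\lambda$-best subset of $E_i$ at that point $\lambda$, and keep its line if the line exceeds $\ell$ there.

Every line kept lies below $g_i$ and touches it, so no two have the same slope. Hence at most $n$ lines are added. Each creates at most two new breakpoints, so there are at most $2n+1$ tests. At the end, $\ell$ agrees with $g_i$ at $0$, at $\Lambda$ and at each of its own breakpoints in between. By convexity, $\ell=g_i$ on $[0,\Lambda]$.

In all we call *best* at most $p(2n+1)=O(mn)$ times, which takes the stated time by Lemma 3.5. The values $G(\lambda_j)$, the raises $u_j$ and the lower envelope in Theorem 3.1 take $O(m^3n)$ further operations. For $S^*$ we take the complement of the set stored with the piece of $g_p$ just to the right of $\sigma$. An optimal raise is then found by interpolation on the path in the proof of Theorem 3.1. □

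For rational input the numbers stay of polynomial length. Each tested price is $\Lambda$ or the crossing point of two lines from (1), and the updates of $y$ introduce no new denominators. The algorithm is therefore strongly polynomial whenever the independence test is.

## 4 The Greedy Algorithm

The same lemmas explain why the algorithm *uplift* of [9] works. In this section all costs are positive.

Under a raise $u$, the *coverage* of a set $S$ is the least value of $|B\cap S|$ over the minimum weight bases $B$. This is the right derivative at $0$ of the concave piecewise linear function $\delta\mapsto\mu(u+\delta\chi_S)$. The *tolerance* of $S$ is the first positive breakpoint of that function, or $\infty$ if there is none. The *rate* of $S$ is $c(S)$ divided by its coverage, or $\infty$ if the coverage is zero.

Starting from $u=w$, *uplift* repeatedly picks a set of smallest rate and adds its tolerance to the weights of its elements. The last step is cut short when the budget runs out.

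**Theorem 4.1.** *Let all costs be positive. Every raise $u$ reached by uplift satisfies $\mathit{gain}(u)=F_M(\mathit{cost}(u))$. A set of smallest rate can always be chosen with all its elements of equal current weight, as is done in [9], and then there are at most $mn$ iterations.*

*Proof.* Suppose that the current raise $u$ is $\lambda$-optimal for some $\lambda\ge0$; at the start this holds with $\lambda=0$. Let $S$ have the smallest rate $\rho>0$. Then $\rho\ge\lambda$, or else a small lift of $S$ would increase $\mathit{profit}_\lambda$. Also $\rho\le\sigma$, since $S^*$ has rate at most $\sigma$.

We claim that $u$ is $\rho$-optimal. Fix $t$. By Lemmas 3.3 and 3.2, some $\rho$-best subset $A$ of $W_t$ lies inside $U_t$. The proof of Lemma 3.1 shows that every minimum weight base fits $U_t$, so $U_t-A$ has coverage at least $r(U_t)-r(A)$. Therefore $c(U_t-A)\ge\rho\,(r(U_t)-r(A))$, which means that $U_t$ is $\rho$-best as well. The claim follows from Lemma 3.3.

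Lifting $S$ by at most its tolerance leaves $\mathit{profit}_\rho$ unchanged, so the next raise is $\rho$-optimal too. By induction, every raise reached is optimal at some positive price. No raise of smaller or equal cost can then have a larger gain.

Next, let $S'$ be a non-empty weight class of $S$. For small $\varepsilon>0$ and every $t$, the level set of $u+\varepsilon\chi_{S'}$ equals that of $u$ or that of $u+\varepsilon\chi_S$. By Lemma 3.3, $u+\varepsilon\chi_{S'}$ is $\rho$-optimal, so $S'$ also has rate $\rho$.

When such a set is lifted, a breakpoint can occur only where its common weight meets the weight of another element. So until the last iteration all weights stay in $\{w_1,\dots,w_p\}$. Each earlier iteration increases $\mu(u)$ and enlarges no level set. By Lemma 3.1 it therefore decreases the integer $\sum_{i<p}r(U_{w_i})$, which lies between $0$ and $(p-1)n$. There are thus at most $(p-1)n+1\le mn$ iterations. □

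## 5 Conclusions

The robustness function of a matroid is determined by one convex function per weight level, each with at most $n$ breakpoints. Computing these functions takes only greedy bases and minimum cuts, and yields the theorem of [9] with a bound on the number of independence tests that is smaller by a factor of $mn$.

The function $g_i$ encodes the principal partition [4] of $M$ restricted to $E_i$, with respect to $c$. We compute each of these from scratch, although the restrictions are nested. It would be interesting to know how much of this work can be shared.
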